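# Cell-Probe Bounds for Approximate Line-Point Near Neighbor Queries

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number of memory probes needed to decide whether a query line passes within distance 1 of one of $N$ stored points, or misses all of them by more than a constant $c>1$. The points lie in a ball of radius $R$ in $\mathbb R^d$. For point queries, polynomial space and $O(1)$ probes suffice. We prove that no randomized data structure achieves this for lines, and we match our lower bounds in three regimes. Suppose that the cell size is polylogarithmic in $N$ and at least the cube of the bit length of a point. With sufficiently large polynomial space, the optimal number of probes is $\Theta(\log N/\log\log N)$ when $\log R\ge\log^3N$, already in the plane. It is $\Theta(\log\log R/\log\log\log R)$ when $R\le N^{O(1)}$ and $d\ge1+\log N$. For a fixed number $t$ of probes and $d\ge 1+\log N$, the optimal number $S$ of cells satisfies $\log S=\Theta(\log R+(\log R)^{1/t}\log N)$.

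## 1 Introduction

Sample-based motion planners spend much of their time testing local paths for collision. Pan, Chitta and Manocha [18] proposed to predict the outcome of such a test from stored samples near the path. Their retrieval step is the *line-point* query, which asks for data points close to a given line. They lift points and lines to a space of dimension $\Theta(d^2)$ and apply locality-sensitive hashing (LSH). This gives a retrieval bound $O(N^\rho)$ of the same form as for point queries, with an exponent $\rho\le1$ that depends on the scale of the data and on the query.

It is natural to ask whether a better lifting, or a different data structure, could make lines as cheap as points. For a point query with a fixed search radius and a constant approximation factor, polynomial space allows $O(1)$ memory probes, whatever the dimension and the extent of the data [11, 12]. We show that this is impossible for lines.

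**Main Results:** We work in the randomized cell-probe model, with $S\ge N$ cells of $w\ge\log N$ bits and $t$ adaptive probes. The search radius is 1, the approximation factor is $c$, and the data lie in a ball of radius $R$.

- In the plane, if $w^{16t}\le N$, then $\log S=\Omega(t^{-2}\log(R/c))$.
- In dimension $d\ge1+\log N$, under the same condition, $\log S=\Omega\big(t^{-2}(\log R/\log 2c)^{1/t}\log N\big)$. This holds even for lines through the origin.
- For constant $c$ and cells that hold a few points, the sum of these two bounds is attained for every fixed $t$.
- For constant $c$, large polynomial space and the cell sizes stated in the abstract, we determine the number of probes up to a constant factor in two cases: $R\le N^{O(1)}$ with $d\ge1+\log N$, and $\log R\ge\log^3N$ with $d\ge2$.

For polynomial space and intermediate $R$, a gap remains that is at most quadratic. Our upper bounds count probes only. The planar construction also shows that planar point location with polynomial space needs $\Omega(\log N/\log\log N)$ probes when words and coordinates have $\lceil\log^3N\rceil$ bits.

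Section 2 discusses earlier work, and Section 3 defines the model. We prove the lower bounds in Section 4 and the upper bounds in Section 5, and compare them in Section 6. Longer proofs are in the Appendix.

## 2 Related Work

In this section, we review the known bounds and identify the techniques that we borrow.

### 2.1 Line-Point Search

Andoni, Indyk, Krauthgamer and Nguyen [2] answer approximate line queries in time $d^{O(1)}N^{1/2+\gamma}$ with polynomial space, for any $\gamma>0$. Mulzer, Nguyen, Seiferth and Stein [16] extend this to flats and reduce the space. Both works use low-dimensional random projections and cylinders spanned by data points, as we do. Mahabadi [14] treats the dual problem, where the data are lines, using sampling and point queries on directions. Xie, Yu and Liu [21] give a graph-based method and prove that an exact lifting to point search needs dimension $\Theta(d^2)$. We know of no earlier cell-probe bound that separates line queries from point queries.

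### 2.2 Cell-Probe Lower Bounds

The lower bounds for point queries at a fixed radius and constant approximation [3, 19] become trivial at large polynomial space. Chakrabarti and Regev [5] prove a tight bound of $\Theta(\log\log d/\log\log\log d)$ for approximate *nearest* neighbors in the Hamming cube. Liu, Pan and Yin [13] obtain bounds of the form $(\log d)^{1/t}$ for $t$ rounds. In those problems the cost comes from searching for an unknown radius, whereas our radius is given.

We use round elimination [15, 20]. Lemma 1 adapts the message switching idea of [5], and the strings in Theorem 2 follow the prefix instances of that paper. One of our search routines follows the principle of Beame and Fich [4] that each step should shrink either the range or the number of candidates. Our nested samples are in the style of Clarkson and Shor [7].

### 2.3 Incidence and Point Location

Fourier methods give communication lower bounds for testing one point against one halfspace or half-plane [1, 10]. Exact point-line incidence is studied in [9]. Our planar proof uses the classical smoothing property of the Radon transform [17], and applies it once for each probe.

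Chan and Pătraşcu [6] solve planar point location on the word RAM in time $O(\log N/\log\log N)$. The earlier cell-probe lower bounds that we know for this static problem come from predecessor search, which takes $O(\log\log N)$ probes when words have polylogarithmic length.

## 3 Overview

In this section, we fix the model and describe the two sources of hardness.

### 3.1 Notations and Symbols

Logarithms are binary, $|\cdot|$ is the Euclidean norm, and $[g]=\{1,\dots,g\}$. We write $\mathrm{TV}$ for total variation distance and $I$ for mutual information.

**Definition 1.** The *line-point problem* is to store a set $P$ of at most $N$ points from the ball of radius $R$ about the origin of $\mathbb R^d$. Given a line $\ell$, the answer must be yes if $\operatorname{dist}(P,\ell)\le1$, and no if $\operatorname{dist}(P,\ell)>c$.

Coordinates have $\Theta(\log(dR))$ bits. This precision is fine enough that rounding a point of the ball and a line meeting the ball changes their distance by less than $1/2$. A data point together with its index occupies $b=\Theta(d\log(dR)+\log N)$ bits.

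An *$(S,w,t)$-structure* is a table of $S$ cells of $w$ bits, computed from $P$ and a random string. The query algorithm sees $\ell$ and the random string, and reads at most $t$ cells adaptively. Computation is free. We assume throughout that $S\ge N$, $w\ge\log N$ and $t\ge1$, and that $N$ and $R$ are sufficiently large.

The lower bounds allow error probability $0.49$ on each input, and the upper bounds have error at most $0.01$. The lower bounds therefore cover retrieval with success probability $1/2-1/e$, as in [18]: check the retrieved point, and answer yes with probability $0.47$ if the check fails.

### 3.2 Why Lines Are Harder

The first difficulty is that a line does not reveal where along it the data lie. Suppose that it passes through a tiny cluster at a random location. A short address computed from the line says almost nothing about which part of the cluster is hit, so one probe is spent on locating the cluster. Each part can itself be a smaller cluster at a random location.

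The second difficulty is that, in high dimension, a direction can carry $\Theta(\log N)$ bits at each of $\Theta(\log R)$ scales. The query does not know which scale the data test.

## 4 Lower Bounds based on Round Elimination

In this section, we state the two lower bounds and derive them from a common lemma. The implied constants are absolute, so $c$ may grow with $N$.

**Theorem 1.** (Planar bound) *Let $d\ge2$ and $w^{16t}\le N$. Every $(S,w,t)$-structure for the line-point problem satisfies*
$$\log S=\Omega\big(t^{-2}\log(R/c)\big).$$

**Theorem 2.** (High-dimensional bound) *Let $d\ge1+\log N$ and $w^{16t}\le N$. Every $(S,w,t)$-structure for the line-point problem, even restricted to lines through the origin, satisfies*
$$\log S=\Omega\Big(t^{-2}\Big(\frac{\log R}{\log 2c}\Big)^{1/t}\log N\Big).$$

In both proofs we put $a=\lceil\log S\rceil$ and $g=\lfloor N^{1/t}\rfloor$. Then
$$w^{16}\le g\le2^a,\qquad t\le w.\tag{1}$$

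### 4.1 Removing One Round

In a *$j$-round protocol*, Alice holds the query $X$ and Bob holds the data $Y$. In each round Alice sends a message and Bob replies with $w$ bits. Alice then announces the answer. Her first message ranges over an arbitrary finite set, and her later messages have $a$ bits. Public and private coins are allowed. An $(S,w,t)$-structure gives a $t$-round protocol whose first message also has $a$ bits.

Let $\mathcal D'$ be a distribution on inputs. Draw $g$ copies $(X_i,Y_i)$ from it, a uniform index $J\in[g]$, and auxiliary variables $\Theta$ and $\Xi$, all independently. A distribution $\mathcal D$ is a *composition* of $\mathcal D'$ if:

- Alice's input is a function of $(\Theta,\Xi,J,X_J)$;
- Bob's input is a function of $(\Theta,Y_1,\dots,Y_g)$;
- the correct answer is that of $(X_J,Y_J)$.

**Lemma 1.** *Consider a $j$-round protocol with error $\varepsilon$ on $\mathcal D$. Let $M$ be its first message, and let $U$ consist of $\Theta$ and the public coins. There is a function $\Delta$ with values in $[0,1]$ such that*
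$$\mathbb E\,\Delta(u,\mu,J,Y_J)\le\sqrt{w/g}\quad\text{for all fixed }u,\mu,\tag{2}$$
*and $\mathcal D'$ has a $(j-1)$-round protocol with error at most $\varepsilon+\mathbb E\,\Delta(U,M,J,Y_J)$.*

*In the new protocol, the input plays the role of $(X_J,Y_J)$, and $(U,J,X_J,M)$ has its original law. The public coins are $U$ and a variable that is independent of $(J,X_J,M)$ given $U$. If $j\ge2$, the first message is $(J,M,M')$, where $M'$ has $a$ bits.*

*Proof.* Fix $u$ and $\mu$. Let $W$ be Bob's reply to the message $\mu$ when $U=u$ and the $Y_i$ and his private coins are drawn independently. Let $\nu_{u,\mu}$ be the law of $W$, and let $\nu_{u,\mu,i,Y}$ be its law when $Y_i$ is set to $Y$. Define
$$\Delta(u,\mu,i,Y)=\mathrm{TV}(\nu_{u,\mu,i,Y},\nu_{u,\mu}).$$
Independence gives $\sum_iI(W;Y_i)\le w$. Pinsker's inequality and concavity of the square root give (2).

The new protocol publicly samples $U$ and, for every $\mu$, a substitute reply $W_\mu\sim\nu_{U,\mu}$. Alice privately samples $J$, $\Xi$ and her old coins, and computes $M$. She treats $W_M$ as Bob's first reply. If $j=1$, she now answers. Otherwise she computes her second message $M'$ and sends $(J,M,M')$.

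Bob places his input in position $J$. He samples the other $Y_i$ and his old coins, conditioned on his reply to $M$ being $W_M$. If this event has probability zero, he chooses them arbitrarily. Both players then continue the old protocol.

Condition on $U$, $Y_J$ and all of Alice's variables. The first reply has law $\nu_{U,M,J,Y_J}$ in the old protocol and $\nu_{U,M}$ in the simulation. Given also this reply, the remaining variables of the old protocol have the same conditional law in both. The two executions therefore differ in total variation by at most $\mathbb E\,\Delta(U,M,J,Y_J)$. ∎

Inequality (2) concerns a fixed message. The actual message $M$ is correlated with $(J,Y_J)$, and each lower bound has to control this correlation.

### 4.2 Random Translations in the Plane

Consider a randomized rule that assigns to each line one of $A$ messages. For $p\in[0,2]^2$, let $\pi_p$ be the law of the message for a line through $p$ whose slope is uniform in $[0,1]$.

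**Lemma 2.** *Let $0<\eta\le1$ and $z\in[0,\eta]^2$. If $\theta$ is uniform in $[0,1]^2$, then*
$$\mathbb E\,\mathrm{TV}(\pi_{\theta+z},\pi_\theta)\le4\sqrt{A\eta}.$$

The proof is in Appendix 1.

*Proof of Theorem 1.* Put $A=2^{2ta}$ and $\kappa=1/(8g^2A)$.

*The hard distribution.* An instance of $\mathcal D_j$ consists of a set $Y\subset[0,2]^2$ and a line $X$ through a hidden point of $[0,2]^2$, called the *anchor*. The slope is uniform in $[0,1]$ and independent of the pair formed by $Y$ and the anchor. The answer is yes if the anchor belongs to $Y$.

In $\mathcal D_0$, the anchor is $0$, and $Y$ is $\{0\}$ or $\emptyset$ with equal probability. To form $\mathcal D_j$, take $g$ copies of $\mathcal D_{j-1}$, a uniform $J\in[g]$, and a uniform $\Theta\in[0,1]^2$. Define
$$T_i(p)=\Theta+\kappa\big(p+(0,6i)\big).$$
Bob receives $\bigcup_iT_i(Y_i)$, and Alice receives $T_J(X_J)$. The new anchor is the image of the $J$th anchor under $T_J$. These maps preserve slopes and send $[0,2]^2$ into $\Theta+[0,8g\kappa]^2\subset[0,2]^2$. Also $|Y|\le g^j$.

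Any two distinct points $p,p'$ among $Y$ and the anchor satisfy
$$|(p_2-xp_1)-(p'_2-xp'_1)|\ge2\kappa^j\qquad\text{for all }x\in[0,1].\tag{3}$$
Within one copy this follows by induction. For different copies, note that $p_2-xp_1\in[6i-2,6i+2]$ on the square $(0,6i)+[0,2]^2$. The gap after scaling is thus at least $2\kappa$.

In a yes-instance the line therefore contains a data point, and in a no-instance it is at distance at least $\kappa^j$ from every data point. Moreover, $\mathcal D_j$ is a composition of $\mathcal D_{j-1}$.

*Removing the rounds.* Suppose that a protocol for $\mathcal D_j$ has at most $A$ first messages. Condition on the public coins, on $J$, and on the set and anchor of the $J$th copy. The new anchor is then $\Theta+z$ for a fixed $z\in[0,8g\kappa]^2$. The slope and $\Theta$ remain independent and uniform. Given $\Theta$, the message $M$ has law $\pi_{\Theta+z}$.

By Lemma 2, replacing this law by $\pi_\Theta$ changes $\mathbb E\Delta$ by at most $4\sqrt{8Ag\kappa}=4/\sqrt g$. After the replacement, the message is independent of $(J,Y_J)$ given $U$, so (2) applies. Hence
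$$\mathbb E\,\Delta(U,M,J,Y_J)\le5\sqrt{w/g}.$$

Start with a $t$-round protocol for $\mathcal D_t$ with $a$-bit messages and error at most $0.49$. Apply Lemma 1 $t$ times. Each application lengthens the first message by at most $2a$ bits, so there are never more than $A$ first messages. By (1), the final error is at most $0.49+5t\sqrt{w/g}<1/2$. But the final protocol has no communication, and in $\mathcal D_0$ Alice's input is independent of the answer. So no such protocol for $\mathcal D_t$ exists.

*Scaling.* Multiply all coordinates by $(c+1)\kappa^{-t}$. The instances have at most $N$ points, lie within radius $6c\kappa^{-t}$, and keep their answers after rounding. If $R\ge12c\kappa^{-t}$, the data structure would give the protocol just excluded. Therefore
$$\log(R/c)\le\log12+t\log(1/\kappa)=O(t^2\log S).\qquad∎$$

### 4.3 Prefixes in High Dimension

In the *prefix problem*, Alice has a string $X\in[g]^m$, and Bob has at most $N$ strings of length at most $m$. They must decide whether one of Bob's strings is a prefix of $X$.

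We reduce this to the line-point problem. Since $2^{d-1}\ge g$, a volume argument gives vectors $u_1,\dots,u_g$ in the unit ball of $\mathbb R^{d-1}$ at mutual distance at least $1/2$. Put $\Lambda=64c$. For a string $\alpha$ of length $j$, define
$$v(\alpha)=\sum_{i=1}^j\Lambda^{-i}u_{\alpha_i},\qquad p(\alpha)=\tfrac14\Lambda^{j+1}\,(1,v(\alpha)).$$
Bob stores the points $p(\alpha)$. Alice queries the line $\ell$ spanned by $(1,v(X))$.

If $\alpha$ is a prefix of $X$, then $|v(\alpha)-v(X)|\le\Lambda^{-j}/(\Lambda-1)$, and so $\operatorname{dist}(p(\alpha),\ell)\le1/2$. Otherwise the strings first differ at some position $i\le j$, and
$$|v(\alpha)-v(X)|\ge\Lambda^{-i}\Big(\frac12-\frac2{\Lambda-1}\Big)\ge\frac{\Lambda^{-j}}4.$$
The linear map $(s,y)\mapsto y-s\,v(X)$ vanishes on $\ell$ and has norm at most 2. Hence $\operatorname{dist}(p(\alpha),\ell)\ge\Lambda/32\ge c+1$.

All points have norm at most $\Lambda^{m+1}/2$, and $\Lambda\le(2c)^6$. The reduction is thus valid, also after rounding, whenever
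$$6(m+1)\le\log R/\log 2c.\tag{4}$$
Appendix 2 applies Lemma 1 to the prefix problem and completes the proof of Theorem 2.

*Remark 1.* A batch of $q$ parallel probes is one probe into $S^q$ cells of $qw$ bits. For fixed $c$ and $d\ge1+\log N$, a non-adaptive structure with polynomial space therefore needs $\Omega(\min\{\log R,\,N^{1/16}/w\})$ probes.

## 5 Answering Line Queries with Few Probes

In this section, $c>1$ is fixed and constants may depend on it. Each step of a query has its own table and fresh shared randomness. We say that the table *computes* a value from a message if the value is stored at the address given by that message.

### 5.1 Sketching a Piece of the Line

The query maintains a *piece* $q(s)=(1-s)q_0+sq_1$, $s\in[0,1]$, of its line. It describes the piece relative to a *reference segment* $[p_0,p_1]$, which it can name to the table with few bits. The *width* of this description is an upper bound on $|q_0-p_0|$ and $|q_1-p_1|$.

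**Lemma 3.** *Fix $\epsilon>0$. Let the width be $D$, and let $0<\xi\le D$, $F\ge1+\epsilon$ and $0<\zeta\le1/2$. There is a message of*
$$O\Big(\log\frac{2FD}{\xi}\cdot\Big(1+\frac{\log(n/\zeta)}{\log F}\Big)\Big)\tag{5}$$
*bits from which a table that knows $p_0,p_1$ can compute a continuous function $E(p,s)$ with the following property. For any fixed set of at most $n$ points, with probability at least $1-\zeta$, all its points $p$ and all $s\in[0,1]$ satisfy*
$$|p-q(s)|/F-\xi\le E(p,s)\le F|p-q(s)|+\xi.\tag{6}$$

The proof is in Appendix 3. We call $\min_sE(p,s)$ the *estimate* of $p$.

### 5.2 A Prescribed Number of Probes

**Theorem 3.** *Let $1\le t\le\log N$ and $w\ge Cb$, where $C$ is a sufficiently large constant. The line-point problem has an $(S,w,t)$-structure with*
$$\log S=O\big(\log R+(\log R)^{1/t}\log N\big).$$

*Proof.* If $\ell$ misses the ball of radius $R+1$, answer no. Otherwise the first piece is its intersection with that ball, with $p_0=p_1=0$ and width $R+1$. We maintain the invariant that every data point within distance 1 of $\ell$ is within distance 1 of the piece. All sketches use $n=N$ and $\zeta=1/N$.

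Put $\sigma=(\log R)^{1/t}$. Probe $j<t$ names the reference and sends the sketch with $F=2^{\sigma^{t-j}}$ and $\xi=1$. The table considers the pairs $(p,s)\in P\times[0,1]$ with $E(p,s)\le F+1$. By (6), these include every pair with $|p-q(s)|\le1$. If there is no such pair, the answer is no.

Otherwise the cell holds a pair with the least $s$ and a pair with the greatest $s$. Their points are the new reference. Their parameters, rounded outwards to multiples of $1/\lceil2R+2\rceil$, delimit the new piece. This preserves the invariant. By (6), the new width is at most $F(F+2)+1\le4F^2$.

Thus the logarithm of the width before probe $j$ is $O(\sigma^{t-j+1})$. By (5), for $j<t$ the address has
$$O(\sigma^{t-j+1}+\sigma\log N)=O(\log R+\sigma\log N)$$
bits, including the indices of the two reference points.

For the last probe, fix $\epsilon\in(0,1)$ with $c/(1+\epsilon)-\epsilon>1+2\epsilon$, and use $F=1+\epsilon$ and $\xi=\epsilon$. The address has $O(\sigma\log N)$ bits. The cell says yes exactly when some estimate is at most $1+2\epsilon$, which is correct by (6). The total failure probability is at most $t/N$. ∎

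### 5.3 Polynomial Space

**Theorem 4.** *If $b^3\le w\le N$, the line-point problem has an $(N^{O(1)},w,t)$-structure with*
$$t=O\Big(\min\Big\{\frac{\log N}{\log w},\ \frac{\log R}{\log N}+\frac{\log\log R}{\log\log\log R}\Big\}\Big).$$

We reduce the query to two searches of the same kind. A *search task* has a nonempty set $Z\subset\mathbb R^d$ of at most $N^2$ items, each specified by at most two data points. The query holds a target $Q$, which is a point or a line. For a given floor $\delta_0$, put
$$\delta(p)=\max\{\operatorname{dist}(p,Q),\delta_0\},\qquad\delta^*=\min_{p\in Z}\delta(p).$$
We assume $1/R\le\delta_0\le\delta(p)\le3R$ for all items. Let $D(p)$ be the power of two in $[\delta(p),2\delta(p))$.

The task is *$C_1$-local* if, from any item $p$, the query can compute a piece $Q'\subseteq Q$ and a reference such that:

- the reference can be named with $O(\log N)$ bits, and the width is $C_1D(p)$;
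- every item $p'$ with $\operatorname{dist}(p',Q)\le D(p)$ has $\operatorname{dist}(p',Q')=\operatorname{dist}(p',Q)$.

**Lemma 4.** *For every constant $C_1\ge1$ there is a constant $C_0$ with the following property. In any $C_1$-local task, an item with $\delta(p)\le C_0\delta^*$ can be found with probability $1-o(1)$, under the assumptions and within the bounds of Theorem 4.*

The proof is in Appendix 4.

*Proof of Theorem 4.* A data set with fewer than two points is read in one probe. As before, we may assume that $\ell$ meets the ball of radius $R+1$. Let $v$ be its unit direction.

*The first task.* The items are the directions $(p-p')/|p-p'|$ for distinct $p,p'\in P$. The target is the point $v$, and the floor is $1/R$. This task is 1-local, with degenerate segments as piece and reference. Lemma 4 returns a direction $u$. Put $\beta=D(u)$. Then
$$|u-v|\le\beta\le2C_0\max\{|u'-v|,1/R\}\quad\text{for every item }u'.\tag{7}$$

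*The second task.* The items are the data points, the target is $\ell$, and the floor is 1. We claim that (7) makes this task local.

Let $p$ be an item, let $D=D(p)\ge1$, and let $p'\ne p$ be an item within distance $D$ of $\ell$. The component of $p-p'$ orthogonal to $v$ has length at most $2D$. One of the two directions $u'$ of this pair therefore satisfies $|u'-v|\le3D/|p-p'|$. Also $1/R\le2/|p-p'|$. By (7),
$$|p-p'|\le H:=6C_0D/\beta.$$

Let $q$ be the projection of $p$ on $\ell$. The piece $[q-Hv,q+Hv]$ contains the projection of every such $p'$. Relative to the reference $[p-Hu,p+Hu]$, it has width $D+H\beta=(1+6C_0)D$. The reference is named by three indices and the exponents of $D$ and $\beta$. This takes $O(\log N)$ bits, since $\log R=O(b)=O(N)$. The claim follows.

Lemma 4 now returns $p$ with $\delta(p)\le C_0'\delta^*$, for a constant $C_0'$. If $\delta(p)>C_0'$, answer no. Otherwise the piece associated with $p$ has constant width. The last probe from the proof of Theorem 3 then decides the query with an address of $O(\log N)$ bits. ∎

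## 6 Results

In this section, we compare the bounds.

**Corollary 1.** *Fix $c>1$ and let $b^3\le w\le N$. The bounds in Table 1 are optimal up to constant factors. Polynomial space means $S=N^{C}$ for any sufficiently large constant $C$.*

| Resource | Further assumptions | Optimal value |
|---|---|---|
| Fixed number $t$ of probes | $d\ge1+\log N$, $w^{16t}\le N$ | $\log S=\Theta(\log R+(\log R)^{1/t}\log N)$ |
| Polynomial space | $d\ge1+\log N$, $R\le N^{O(1)}$, $w\le\log^{O(1)}N$ | $t=\Theta(\log\log R/\log\log\log R)$ |
| Polynomial space | $d\ge2$, $\log R\ge\log^3N$ | $t=\Theta(\log N/\log w)$ |

Table 1: Cell-probe complexity of the line-point problem.

*Proof.* The first row combines Theorems 1, 2 and 3. The other two upper bounds follow from Theorem 4.

For their lower bounds, there is nothing to prove if $t>\log N/(16\log w)$. Otherwise Theorem 1 gives $t=\Omega(\sqrt{\log R/\log N})$, which proves the third row. In high dimension, Theorem 2 gives $(\log R)^{1/t}=O(t^2)$, which proves the second. ∎

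For example, let $R=N$, let $d\ge1+\log N$, and let the cells have polylogarithmic size. Then one probe requires $N^{\Omega(\log N)}$ cells, and two probes require $N^{\Omega(\sqrt{\log N})}$.

**Corollary 2.** *Let $w=\lceil\log^3N\rceil$. Consider deciding whether a query point lies in one of at most $N$ disjoint closed quadrilaterals in the plane, where all coordinates are $w$-bit integers. With $N^{O(1)}$ cells of $w$ bits, this requires $\Omega(\log N/\log\log N)$ probes.*

*Proof.* Suppose $w^{16t}\le N$, and take $\mathcal D_t$ from the proof of Theorem 1. Represent the query line by its slope and intercept $(x,y)$. Represent a data point $p$ by the strip
$$0\le x\le1,\qquad|y-p_2+xp_1|\le\kappa^t/2.$$
By (3), the strips have vertical gaps of at least $\kappa^t$. The query lies on the midline of a strip in a yes-instance. Otherwise it is at vertical distance more than $\kappa^t$ from every strip.

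Scale by $\lceil100\kappa^{-t}\rceil$, and round the vertices and the query to integers. Since the midlines have slopes in $[-2,0]$, this preserves disjointness and the answer. The coordinates have $O(t^2\log N)=o(w)$ bits. A $t$-probe structure would thus give the protocol excluded in the proof of Theorem 1. Hence $t>\log N/(16\log w)$. ∎

As a function of $N$ alone, the point location time of [6] is therefore optimal.

## 7 Conclusion and Future Work

No lifting, hash family or other data structure makes approximate line queries as cheap as point queries in the worst case. The extent of the data is an obstacle already in the plane, and high dimension adds a second obstacle that appears at much smaller extents.

We have not closed the gap for polynomial space and intermediate $R$. There the lower bound contains the term $\sqrt{\log R/\log N}$, and the upper bound contains $\log R/\log N$. We also do not determine the complexity with near-linear space or with non-adaptive probes, which are the regimes closest to the hash tables used in planners.

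## References

1. Ahmed, M., Cheung, T.-M., Hatami, H., Sareen, K.: Communication complexity of half-plane membership. ECCC (2023)
2. Andoni, A., Indyk, P., Krauthgamer, R., Nguyen, H.L.: Approximate line nearest neighbor in high dimensions. SODA (2009)
3. Andoni, A., Laarhoven, T., Razenshteyn, I., Waingarten, E.: Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA (2017)
4. Beame, P., Fich, F.: Optimal bounds for the predecessor problem and related problems. J. Comput. Syst. Sci. (2002)
5. Chakrabarti, A., Regev, O.: An optimal randomized cell probe lower bound for approximate nearest neighbor searching. SIAM J. Comput. (2010)
6. Chan, T.M., Pătraşcu, M.: Transdichotomous results in computational geometry, I: Point location in sublogarithmic time. SIAM J. Comput. (2009)
7. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. (1989)
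8. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1 (2001)
9. Göös, M., Harms, N., Richter, F.K., Sofronova, A.: No constant-cost protocol for point–line incidence. arXiv:2604.03805 (2026)
10. Hatami, H., Hosseini, K., Lovett, S.: Sign rank vs discrepancy. CCC (2020)
11. Indyk, P., Motwani, R.: Approximate nearest neighbors: towards removing the curse of dimensionality. STOC (1998)
12. Kushilevitz, E., Ostrovsky, R., Rabani, Y.: Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput. (2000)
13. Liu, M., Pan, X., Yin, Y.: Randomized approximate nearest neighbor search with limited adaptivity. SPAA (2016)
14. Mahabadi, S.: Approximate nearest line search in high dimensions. SODA (2015)
15. Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. J. Comput. Syst. Sci. (1998)
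16. Mulzer, W., Nguyen, H.L., Seiferth, P., Stein, Y.: Approximate k-flat nearest neighbor search. STOC (2015)
17. Natterer, F.: The Mathematics of Computerized Tomography. Wiley (1986)
18. Pan, J., Chitta, S., Manocha, D.: Faster sample-based motion planning using instance-based learning. WAFR (2012)
19. Panigrahy, R., Talwar, K., Wieder, U.: Lower bounds on near neighbor search via metric expansion. FOCS (2010)
20. Sen, P., Venkatesh, S.: Lower bounds for predecessor searching in the cell probe model. J. Comput. Syst. Sci. (2008)
21. Xie, J., Yu, J.X., Liu, Y.: Fast approximate line nearest neighbor search. arXiv:2610.37256 (2026)

## Appendix

### 1 Proof of Lemma 2

For $(x,y)\in[0,1]\times[-2,2]$, let $f_\mu(x,y)$ be the probability that the line with slope $x$ and intercept $y$ receives the message $\mu$. Set $f_\mu=0$ elsewhere. Then $\sum_\mu\|f_\mu\|_2^2\le4$, and
$$\pi_p(\mu)=\int_0^1f_\mu(x,p_2-xp_1)\,dx\qquad(p\in[0,2]^2).$$
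Use this formula for all $p\in\mathbb R^2$, and put $G_\mu(\theta)=\pi_{\theta+z}(\mu)-\pi_\theta(\mu)$. Taking Fourier transforms in the second variable gives
$$\widehat G_\mu(\theta_1,\omega)=\int_0^1\widehat f_\mu(x,\omega)\big(e^{2\pi i\omega(z_2-xz_1)}-1\big)e^{-2\pi i\omega\theta_1x}\,dx.$$

We have $|z_2-xz_1|\le\eta$ and $|e^{i\phi}-1|^2\le2|\phi|$. The middle factor thus has squared modulus at most $4\pi|\omega|\eta$. For $\omega\ne0$, the integral is a Fourier transform in $x$, evaluated at $\omega\theta_1$. By Plancherel's theorem,
$$\int_{\mathbb R}|\widehat G_\mu(\theta_1,\omega)|^2\,d\theta_1\le\frac{4\pi|\omega|\eta}{|\omega|}\int_0^1|\widehat f_\mu(x,\omega)|^2\,dx.$$
Integrating over $\omega$ gives $\|G_\mu\|_2^2\le4\pi\eta\|f_\mu\|_2^2$. Two applications of the Cauchy–Schwarz inequality now yield
$$\mathbb E\,\mathrm{TV}(\pi_{\theta+z},\pi_\theta)\le\tfrac12\sum_\mu\|G_\mu\|_2\le\tfrac12\sqrt{16\pi A\eta}\le4\sqrt{A\eta}.\qquad∎$$

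### 2 Proof of Theorem 2

Put $h=\lceil6400\,at^2/\log N\rceil\ge2$. We define distributions $\mathcal D_j$ for the prefix problem. In $\mathcal D_0$, Alice's string is empty. Bob's set consists of the empty string or has no elements, with equal probability.

To form $\mathcal D_j$, call a *block* a uniform symbol of $[g]$ followed by an independent string distributed as Alice's input in $\mathcal D_{j-1}$. Draw $g$ copies $(X_i,Y_i)$ of $\mathcal D_{j-1}$ and uniform indices $J\in[g]$ and $l\in[h]$. Alice receives $X=B_1\cdots B_h$, where $B_l=JX_J$ and the other blocks are independent. Bob receives
$$\{B_1\cdots B_{l-1}\,i\,\alpha:\ i\in[g],\ \alpha\in Y_i\}.$$
This is a composition with $\Theta=(l,B_1,\dots,B_{l-1})$, where $\Xi$ is a supply of later blocks. Bob has at most $g^j$ strings. Alice's string has length $m_j=h(1+m_{j-1})$, so $m_t+1\le2h^t$.

Suppose that a $t$-round protocol with $a$-bit messages has error at most $0.49$ on $\mathcal D_t$. We apply Lemma 1 repeatedly, maintaining the invariant
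$$I(X;M\mid\text{public coins})\le2a.$$
The index $l$ is independent of $X$, $M$ and the coins jointly. The chain rule therefore gives
$$I(J,X_J;M\mid U)\le2a/h.\tag{8}$$
Since $J$ and $X_J$ are independent given $U$, the next first message $(J,M,M')$ carries at most $2a/h+a\le2a$ bits of information about $X_J$. So the invariant is preserved.

To bound the added error, we use the entropy inequality
$$\mathbb E_{\mathcal P}\phi\le\mathrm{KL}(\mathcal P\|\mathcal Q)+\log\mathbb E_{\mathcal Q}2^\phi,$$
valid for bounded $\phi$. Let $\mathcal P$ be the law of $(U,M,J,Y_J)$. Let $\mathcal Q$ be the law obtained by making $M$ independent of $(J,Y_J)$ given $U$. By data processing and (8), $\mathrm{KL}(\mathcal P\|\mathcal Q)\le2a/h$.

Take $\phi=\frac18\Delta\log g$. By convexity, (2) and (1),
$$\mathbb E_{\mathcal Q}2^\phi\le1+g^{1/8}\sqrt{w/g}\le1+w^{-2}.$$
Since $\log g\ge\max\{8,\log N/(2t)\}$, it follows that
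$$\mathbb E_{\mathcal P}\Delta\le\frac{32at}{h\log N}+\frac2{w^2}.$$
After $t$ steps the error is at most $0.49+0.005+2/w<1/2$. This is impossible on $\mathcal D_0$ without communication.

Hence (4) fails for $m=m_t$, and so $\log R/\log2c<12h^t$. As $h=O(t^2\log S/\log N)$, the theorem follows. ∎

### 3 Proof of Lemma 3

Let $\Pi$ be a shared $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries. Let $s_-\le s_+$ be its singular values on a fixed two-dimensional subspace. By [8], for $u>0$ each of the events
$$s_+>1+\sqrt{2/k}+u,\qquad s_-<1-\sqrt{2/k}-u$$
has probability at most $e^{-ku^2/2}$.

We also need a bound for very small $s_-$. If $s_-\le u$, then one column of the restricted $k\times2$ matrix is within $\sqrt2u$ of the span of the other. The square of each such distance has law $\chi^2_{k-1}/k$. The bound $\Pr[\chi^2_n\le\theta n]\le(e\theta)^{n/2}$ then gives
$$\Pr[s_-\le u]\le2(4eu^2)^{(k-1)/2}.$$

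Use this estimate for $s_-$ when $F\ge100$, and the previous ones in all other cases. We obtain constants $\gamma,k_0>0$, depending only on $\epsilon$, such that for $k\ge k_0$,
$$\Pr[\,1/F\le s_-\le s_+\le F\,]\ge1-F^{-\gamma k}.$$

Choose $k=O(1+\log(n/\zeta)/\log F)$ so that, with probability at least $1-\zeta$, these inequalities hold on $n+1$ given subspaces. Take subspaces containing $\{p-q_0,p-q_1\}$ for each of the $n$ points $p$, and one containing $\{q_0-p_0,q_1-p_1\}$.

Fix a $\xi$-net of the ball of radius $FD$ in $\mathbb R^k$ with at most $(3FD/\xi)^k$ points. The message consists of the net points $y_i$ nearest to $\Pi(q_i-p_i)$ for $i=0,1$, and so has length (5). Define
$$E(p,s)=\big|\Pi p-(1-s)(\Pi p_0+y_0)-s(\Pi p_1+y_1)\big|.$$
On the event above, this differs from $|\Pi(p-q(s))|$ by at most $\xi$, which proves (6). ∎

### 4 Proof of Lemma 4

We give one routine for each term of the minimum in Theorem 4. Both use nested samples. For an integer $g\ge2$, order $Z$ at random and let $Z_j$ consist of the first $\min\{g^j,|Z|\}$ items, for $j\ge1$. Put $\delta_j^*=\min_{Z_j}\delta$, $\delta_0^*=\infty$ and $K=\lceil2g\ln N\rceil$. With probability $1-o(1)$,
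$$\text{for all }j\ge0,\text{ at most }K\text{ items of }Z_{j+1}\text{ have }\delta<\delta_j^*.\tag{9}$$
For $j=0$ this is trivial. For $j\ge1$, given $Z_{j+1}$, the set $Z_j$ misses its $K$ best items with probability at most $e^{-K/g}\le N^{-2}$. There are $O(\log N)$ distinct levels.

We also use one consequence of locality and (6). Suppose that we sketch the piece associated with $p$, and that $\delta(p^\circ)\le D(p)$. If (6) holds for $p'$ and $p^\circ$, and the estimate of $p'$ is at most that of $p^\circ$, then
$$\delta(p')\le F^2\delta(p^\circ)+2F\xi.\tag{10}$$
Unless stated otherwise, sketches use $n=N^2$ and $\zeta=N^{-2}$.

**First routine.** Take $g=\lceil w^{1/4}\rceil$. Since $w\ge b^3$, a cell can hold $K$ items. We maintain $p\in Z_j$ with $\delta(p)\le2\delta_j^*$, and start by reading all of $Z_1$.

To advance, put $D=D(p)$ and send the sketch with $F=1.1$ and $\xi=D/100$. It has $O(\log N)$ bits. The cell holds the $K$ items of $Z_{j+1}$ with the smallest estimates, or all of them if there are fewer. The query keeps the best of these items and $p$.

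Let $p^\circ$ minimize $\delta$ on $Z_{j+1}$. If $\delta(p^\circ)\ge D/8$, then by (10) the item with the smallest estimate has $\delta\le2\delta(p^\circ)$. Otherwise, every item whose estimate is at most that of $p^\circ$ has
$$\delta<D/4<\delta(p)/2\le\delta_j^*.$$
By (9), the cell then contains $p^\circ$. The invariant holds in both cases, and we reach $Z_j=Z$ after $O(\log N/\log w)$ probes.

**An improvement step.** Put $C_2=4C_1+2$. Suppose that the query knows an item $p$. Let $Z'$ be one of the samples or $Z$ itself, and suppose that at most $n$ of its items have $\delta\le C_2\delta(p)$. We claim that for $G\ge12$ and $0<\xi\le\delta(p)$, one probe finds, with probability at least $1-\zeta$, an item $p'$ with $\delta(p')\le\delta(p)$ and
$$\delta(p')\le G\max\{\min\nolimits_{Z'}\delta,\ \xi\}.\tag{11}$$
The sketch has
$$O\Big(\log\frac{G\,\delta(p)}{\xi}\cdot\Big(1+\frac{\log(n/\zeta)}{\log G}\Big)\Big)\tag{12}$$
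bits.

To see this, round $\xi$ down to a power of two, and let $F$ be the largest power of two with $3F^2\le G$. The table discards the items of $Z'$ farther than $(C_1+1)D(p)$ from the reference. This retains every item with $\delta\le D(p)$. It retains at most $n$ items, since each has $\delta\le(2C_1+1)D(p)\le C_2\delta(p)$.

The cell holds the retained item with the smallest estimate, if there is one. The query keeps the better of this item and $p$. If $\min_{Z'}\delta>D(p)$, then $p$ already satisfies (11). Otherwise (11) follows from (10). In all uses below, the reference and the parameters add $O(\log N)$ bits to the address.

**Second routine.** Read any item $p$. Apply the improvement step to $Z$ with $G=N$ and $\xi=\delta(p)/N^2$, and replace $p$ by $p'$. Repeat as long as $\delta$ falls by a factor of at least $N$. This takes $O(1+\log R/\log N)$ probes with $O(\log N)$-bit addresses.

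When this stops, (11) shows that $\lambda=\max\{\delta_0,\delta(p)/N\}$ is a lower bound on $\delta^*$. The ratio $\rho=\delta(p)/\lambda$ is at most $\rho_0=\min\{N,3R^2\}$. Put
$$h=1+\lceil\sqrt{\log\log\rho_0}\,\rceil,\qquad g=\lceil N^{1/h}\rceil,\qquad C_0=12+C_2.$$
We maintain $\lambda\le\delta^*$ and a level $j$, initially 0, with $C_2\delta(p)<\delta_j^*$. While $\rho>C_0$, put $G=\max\{C_0,\rho^{1/h}\}$ and make two probes.

1. Improve $p$ on $Z_{j+1}$ with $\xi=\lambda$, $n=K$ and $\zeta=1/\log N$. The choice $n=K$ is valid by (9) and the invariant. We obtain $p'$ with $\delta(p')\le G\delta_{j+1}^*$. By (12), the sketch has $O(\log\rho+h\log(K/\zeta))=O(\log N)$ bits.
2. Improve $p'$ on $Z$ with $\xi=\delta(p')/G^3$, obtaining $p''$. The sketch has $O(\log G+\log N)=O(\log N)$ bits.

Replace $p$ by $p''$. If $\delta(p'')\le\delta(p')/G^2$, then $\delta(p'')\le\delta_{j+1}^*/G$. We increase $j$, which preserves the invariant, and $\rho$ does not grow. Otherwise (11) gives $\delta^*\ge\delta(p'')/G$. We take this value as the new $\lambda$, so $\rho$ becomes $G$.

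The first case occurs fewer than $2h$ times, because $Z_{2h}=Z$ and the invariant cannot hold at that level. The second case occurs $O(1+\log\log\rho_0/\log h)$ times. The loop thus makes $O(\log\log R/\log\log\log R)$ probes, and it ends with $\delta(p)\le C_0\delta^*$.

Only $O(\log\log N)$ sketches use $\zeta=1/\log N$, and there are $O(N)$ others. The total failure probability is therefore $o(1)$. If a failure makes the routine exceed its probe bound, we stop it there. ∎
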